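# Optimal Coefficients in Universal Forecasting

Claude

*Autonomous unpublished manuscript*

A forecasting system reads a binary string and estimates, before each bit, the probability that this bit is 1. Vovk (1992) constructed an algorithm whose total Hellinger error on an individual string is bounded by a linear combination of four quantities, up to a logarithmic term and a term depending on the time bound. These are the $\chi^2$ error of a simple rival system, the length of its description, the deficiency of randomness of the string, and the complexity of the rival given the true measure. His coefficients are $1,1,3,3$. We show that they can be replaced by $1,1,3,1$, and that none of these can be lowered while the others are kept, even by a noncomputable forecaster. For a rival chosen in advance from a finite family, we find all attainable values of the first three coefficients. Here the two errors may be measured by any $f$-divergences whose generators are finite, differentiable at 1, and zero only there.

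## 1. Notation and Conventions

We work in the framework of (Vovk, 1992). Put $\mathbb B=\{0,1\}$. The prefix $x_0\cdots x_{i-1}$ of a string $x$ is written $x^i$. Logarithms $\log$ are binary. The letter $C$ stands for positive constants and $F$ for polynomials; both may change from one formula to the next.

An *$n$-measure* $P$ is a probability distribution on $\mathbb B^n$, and $P(j\mid y)$ is the probability that the prefix $y$ is followed by $j$ (it is $1/2$ if $y$ has probability 0). An *$n$-forecasting system* $\mu$ assigns a rational number $\mu(y)\in[0,1]$ to each string $y$ shorter than $n$. The $n$-measure with these conditional probabilities of 1 is denoted by $\mu'$. For a single forecast $p$ we write $p_1=p$ and $p_0=1-p$.

A *generator* is a continuous convex function $f:[0,\infty)\to[0,\infty)$ which is differentiable at 1 and vanishes exactly there. Put $f[u,v]=vf(u/v)$, taking the limit when $v=0$, and

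$$\rho_f(p,\nu)=f[p_0,\nu_0]+f[p_1,\nu_1],\qquad q^f_\mu(x,P)=(\log e)\sum_{i<n}\rho_f\bigl(P(1\mid x^i),\mu(x^i)\bigr).$$

The generators

$$f_H(u)=(\sqrt u-1)^2,\qquad f_K(u)=u\ln u-u+1,\qquad f_\chi(u)=(u-1)^2$$

give the Hellinger, Kullback–Leibler, and $\chi^2$ errors, written $\underline q_\mu$, $q_\mu$, and $\bar q_\mu$. We have $f_H\le f_K\le f_\chi$. The arguments $x,P$ are usually omitted, and $P(x)>0$ is always assumed.

Fix an algorithm $\mathcal U$ which simulates any other with a constant addition to the program and polynomial delay. A system $\mu$ is *$(\alpha,\gamma)$-simple* if, for some program of length at most $\alpha$, $\mathcal U$ computes each $\mu(y)$ from $n$ and $y$ in time $\gamma$.

Self-delimiting complexity is denoted by $H$. An $n$-measure $P$ used as a condition is an oracle which supplies $n$, approximates each $P(x)$, and tells whether $P(x)=0$. The *deficiency of randomness* is $d_P(x)=-\log P(x)-H(x\mid P)$. Kraft's inequality gives

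$$\sum_{x:P(x)>0}P(x)2^{d_P(x)}\le1.\tag{1}$$

**Lemma 1.** *If a fixed algorithm computes an $n$-measure $R$ from $P$ and a finite object $\kappa$, then $\log(R(x)/P(x))\le d_P(x)+H(\kappa\mid P)+C$.*

*Proof.* Combine the standard inequalities $H(x\mid P,\kappa)\le-\log R(x)+C$ and $H(x\mid P)\le H(x\mid P,\kappa)+H(\kappa\mid P)+C$. ∎

## 2. Forecasting Individual Strings

A *forecasting algorithm* receives $n$, a time bound $\Gamma\ge C$, and $y$, and computes within time $\Gamma$ the value $\pi(y)$ of an $n$-forecasting system $\pi$. It *guarantees* an inequality if, for some $C$ and $F$, the inequality holds for all positive integers $n,\alpha,\gamma,\Gamma$ with $F(n2^\alpha\gamma)\le\Gamma$, all $(\alpha,\gamma)$-simple $\mu$, all $P$, and all $x$.

Vovk (1992, Lemma 3 and Theorem 8) gives an algorithm $\mathfrak P$ which guarantees

$$\log(\mu'(x)/\pi'(x))\le\alpha+1.01\log\alpha+C\quad\text{when }\mu'(x)>0,\tag{2}$$

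and deduces

$$\underline q_\pi\le\bar q_\mu+\alpha+1.01\log\alpha+3d_P(x)+3H(\mu\mid P)+3H(\Gamma\mid n)+C.\tag{3}$$

His Theorem 9 shows that the coefficients of $\bar q_\mu$ and $\alpha$ cannot be less than $2-\sqrt2\approx0.586$ and $(2-\sqrt2)\log e\approx0.845$. It says nothing about the three terms with coefficient 3. Two of those terms can be reduced by rearranging his argument.

**Theorem 1.** *The algorithm $\mathfrak P$ guarantees*

$$\underline q_\pi\le\bar q_\mu+\alpha+1.01\log\alpha+3d_P(x)+H(\mu\mid P)+2H(\Gamma\mid n)+C.\tag{4}$$

Our main concern is whether any forecaster can do better. Let $a,b,c>0$ and $h\ge0$. We call $(a,b,c,h)$ *refutable* for the generators $(g,f)$ if there are $\delta>0$, $C$, and $F$ with the following property. For every $n$, every $n$-forecasting system $\pi$, and every positive integer $\alpha\le n/C$, there are an $(\alpha+C,F(n))$-simple system $\mu$, an $n$-measure $P$, and a string $x$ such that $q^f_\mu<\infty$ and

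$$q^g_\pi\ge a\,q^f_\mu+(b+\delta)\alpha+c\,d_P(x)+h\,H(\mu\mid P)-C.\tag{5}$$

No algorithm guarantees a bound with refutable coefficients, even if $o(\alpha)$ and a multiple of $H(\Gamma\mid n)$ are added. To see this, take $\alpha=\lfloor n/C\rfloor$ and let $\Gamma$ be a sufficiently large computable function of $n$.

**Theorem 2.** *For every $h\ge0$, the quadruple $(a,b,c,h)$ is refutable for $(f_H,f_\chi)$ in each of the following cases:*

*(i) one of $a,b,c$ is less than $1$;*

*(ii) $b=1$ and $c<3$;*

*(iii) $a=1$ and $1/b+1/c>4/3$.*

Thus a forecaster who pays one unit for each bit of the rival's description must pay three for each bit of deficiency, however large a multiple of the rival's error is allowed.

In the examples behind Theorem 2 the rival is determined by $P$. The term $H(\mu\mid P)$ matters when the rival is selected after the string is seen.

**Theorem 3.** *If $2b+h<3$, then $(1,b,c,h)$ is refutable for $(f_H,f_\chi)$ for every $c>0$.*

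With $b=1$ this forces $h\ge1$. So none of the coefficients $1,1,3,1$ of $\bar q_\mu$, $\alpha$, $d_P(x)$, $H(\mu\mid P)$ in (4) can be lowered while the others are kept.

**Note 1.** Vovk also states (3) with $H(\mu\mid P)$ absorbed into a term $4.01\alpha$. By Theorem 1 this may be replaced by $2.01\alpha$. By Theorem 3 it cannot be made less than $1.5\alpha$ while $\bar q_\mu$ has coefficient 1. We do not determine the exact coefficient in this form, nor whether the term $H(\Gamma\mid n)$ is needed.

## 3. Attainable Coefficients

Theorem 2 is a case of a general criterion, best stated without reference to algorithms. A triple $(a,b,c)$ of positive numbers is *attainable* for $(g,f)$ if there is $C$ with the following property. For every $n$ and every family of $N$ $n$-forecasting systems there is an $n$-forecasting system $\pi$ such that

$$P\{x: q^g_\pi>a\,q^f_\mu+b\log N+c\beta+C\}\le2^{-\beta}\tag{6}$$

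for all members $\mu$ of the family, all $n$-measures $P$, and all $\beta\ge0$. Here $\beta$ plays the part of the deficiency. Put

$$D(m)=b+cm-(b+c)\,m^{c/(b+c)}.$$

**Theorem 4.** *Let $g$ and $f$ be generators. The triple $(a,b,c)$ is attainable for $(g,f)$ if and only if*

$$\mathbf E\,g(U)\le a\,\mathbf E f[U,v]+D(\mathbf EU)\tag{7}$$

*for all $v>0$ and all nonnegative random variables $U$ with finitely many values. If (7) fails, then $(a,b,c,h)$ is refutable for $(g,f)$ for every $h\ge0$.*

To explain $D$, write $K(r,m)=r\ln(r/m)-r+m$. Direct substitution gives

$$D(m)=bK(r,1)+cK(r,m),\qquad r=m^{c/(b+c)}.\tag{8}$$

Imagine that 1s are rare, and take their usual rate as the unit. On one stretch of the string the true rates are independent copies of $U$, with mean $m$, and the rival forecasts $v$. Suppose the observed rate there is $r$. Per unit length, $K(r,m)$ is the deficiency of such an observation. Likewise $K(r,1)$ is the description length needed to hide this stretch among others which look the same by chance. Theorem 4 says that every unattainable triple is defeated by an example of this kind.

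The next theorem gives efficient algorithms for the whole range that Theorem 2 leaves open at $a=1$. It also replaces the rival's $\chi^2$ error by the smaller Kullback–Leibler error, with no restriction on $P$.

**Theorem 5.** *Let $b,c\ge1$ be rational, and suppose that either*

*(i) $f=f_\chi$ and $1/b+1/c\le4/3$, or*

*(ii) $f=f_K$ and $1/b+1/c\le1$.*

*Then some forecasting algorithm guarantees*

$$\underline q_\pi\le q^f_\mu+b(\alpha+2\log\alpha)+c\bigl(d_P(x)+H(\mu\mid P)+H(\Gamma\mid n)\bigr)+C.\tag{9}$$

*In either case, if the condition on $1/b+1/c$ is violated, then $(1,b,c,h)$ is refutable for $(f_H,f)$ for every $h\ge0$.*

For instance, one may take $b=c=3/2$ in (i) and $b=c=2$ in (ii).

**Note 2.** The closest precedent for Theorem 4 is (Vovk, 1998), which finds all attainable pairs $(a,b)$ when losses are observed. Our errors depend on $P$ and are never observed. The inequalities between deficiencies and divergences underlying (3) were extended by Fujiwara (2008) and Vovk (2009). Related upper bounds on Hellinger errors appear in (Zhang, 2006) and, for correctly specified sequential forecasting, in (Foster *et al.*, 2021). We know of no earlier sharp lower bounds for (3).

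**Note 3.** Taking $U=v=m$ in (7) gives $g(m)\le b+cm$, so no triple is attainable when $g=f_K$. This agrees with the rate $\log N\log(1/\delta)$ found by Compton *et al.* (2026) for independent samples at confidence $1-\delta$. Linear bounds for the Kullback–Leibler error do hold under boundedness assumptions (Vovk, 1992, Theorem 11; van der Hoeven *et al.*, 2023).

**Note 4.** Several of our tools are borrowed. Lemma 6 is a form of defensive forecasting, which goes back to Levin (1976); see (Chernov *et al.*, 2010). Square roots of likelihood ratios are used for robust testing by Baraud (2011). Random perturbations of the true distribution which vanish on averaging give lower bounds on approximation factors for independent samples in (Bousquet *et al.*, 2019; Modak *et al.*, 2025). Lemma 4 uses the second moment method for sparse mixtures (Ingster, 1997).

## 4. Hard Blocks

Both lower bounds are obtained by repeating a finite example. In that example a forecaster who strays too often from a small constant forecast $\tau$ loses heavily when $\tau$ is the truth. A forecaster who seldom strays misses a hidden segment on which one rival does better.

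Put $Y_\mu=q^g_\pi-aq^f_\mu$, with $Y_\mu=-\infty$ if $q^f_\mu=\infty$. A *block* for $(a,b,c,h)$ consists of:

- integers $n_0,\alpha_0\ge1$ and $\beta_0\ge0$;
- a family $\mathcal M$ of $2^{\alpha_0}$ $n_0$-forecasting systems;
- a random $n_0$-measure $P$ with finitely many possible values, each rational-valued and giving the first bit a probability less than $1/2$ of being 1;
- for each such value, a nonempty list $\mathcal L(P)$ of at most $2^{\beta_0}$ members of $\mathcal M$.

We require that, for every $n_0$-forecasting system $\pi$,

$$\mathbf E\max_{\mu\in\mathcal L(P)}2^{Y_\mu/c}\ge2^{(b\alpha_0+h\beta_0+1)/c},\tag{10}$$

where first $P$ is drawn and then $x$ is drawn from $P$.

**Lemma 2.** *If a block for $(a,b,c,h)$ exists, then $(a,b,c,h)$ is refutable.*

*Proof.* Let $\alpha\le n/n_0$ and $T=\lfloor\alpha/\alpha_0\rfloor$. Draw $T$ measures of the block independently. Let $P$ be their product, continued to length $n$ by fair coin tosses. Let $\mathcal L(P)$ consist of the concatenations of members of the $T$ lists, continued by the forecast $1/2$.

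Given the measures and bits of the earlier blocks, $\pi$ acts on the next block as an $n_0$-forecasting system. The last $n-Tn_0$ positions contribute nonnegatively to $Y_\mu$. Successive conditioning therefore gives

$$\mathbf E\max_{\mu\in\mathcal L(P)}2^{Y_\mu/c}\ge2^{T(b\alpha_0+h\beta_0+1)/c}.\tag{11}$$

Fix $P$ for which the expectation over $x$ is at least this large. By (1), some $x$ and some $\mu\in\mathcal L(P)$ satisfy

$$Y_\mu\ge T(b\alpha_0+h\beta_0+1)+c\,d_P(x).$$

Since $\mathcal M$ is a fixed finite table, $\mu$ is $(T\alpha_0+C,F(n))$-simple.

From the oracle for $P$ we can find $T$, because the first bit of a block is biased and the later coin tosses are not. We can then identify the $T$ factors among finitely many rational measures. Hence $H(\mu\mid P)\le T\beta_0+C$, and (5) holds with $\delta=1/\alpha_0$. ∎

Our two blocks share a frame, depending on an even integer $\Lambda\to\infty$. All asymptotic estimates are uniform in $\pi$, and $\alpha_0,\beta_0=O(\Lambda)$.

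The positions are divided into $M=2^{\alpha_0}-1$ consecutive segments of equal length. Under the measure $P_0$ the bits are independent and equal 1 with probability $\tau\le1/\Lambda$. The family is $\mu_0,\dots,\mu_M$, where $\mu_0\equiv\tau$ and $\mu_k$ forecasts $\tau$ outside segment $k$. We put $\mathcal L(P_0)=\{\mu_0\}$. With probability $1/2$ we take $P=P_0$, and otherwise we apply a random perturbation described below.

Given $\pi$, put

$$\Delta_k(x)=\sum_{i\in\text{segment }k}\rho_g(\tau,\pi(x^i)),\qquad A=\Bigl\{x:\sum_k\Delta_k(x)\le\Lambda^2\Bigr\}.$$

If $P_0(A)\le1/2$, the left side of (10) is at least $e^{\Lambda^2/c}/4$, which suffices for large $\Lambda$. So we may assume

$$P_0(A)>1/2.\tag{12}$$

We shall also use a consequence of Stirling's formula. For fixed $r,z>0$, the probability of exactly $\lfloor r\Lambda\rfloor$ successes in $\Lambda/\tau$ independent trials with success probability $z\tau$ is

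$$\exp\bigl(-\Lambda K(r,z)+o(\Lambda)\bigr).\tag{13}$$

**Lemma 3.** *If (7) fails, there is a block for $(a,b,c,h)$ with $\beta_0=0$.*

*Proof.* By continuity, assume that $v$ and the values of $U$ are positive rationals. Put $m=\mathbf EU$ and $G(u)=g(u)-af[u,v]$, and take $r$ from (8). Choose $\eta>0$ with

$$\mathbf EG(U)>D(m)+(1+b)\eta.\tag{14}$$

Let $\tau=1/\Lambda$, let each segment have length $\Lambda^2$, and put $\alpha_0=\lceil\Lambda(K(r,1)+\eta)\log e\rceil$. On segment $k$ the system $\mu_k$ forecasts $v\tau$.

To perturb $P_0$, choose $k$ uniformly and draw independent copies $u_i$ of $U$ for the positions of segment $k$. Change the probability of 1 at these positions to $u_i\tau$. Call $u$ *good* if the average of the $G(u_i)$ is at least $\mathbf EG(U)-\eta$.

This threshold is positive and $G(1)\le0$, so a good $u$ is not identically 1. The measure then determines $k$, and we give it the list $\{\mu_k\}$. When $u$ is not good we use $P_0$ instead. Only good $u$ are counted below, so this replacement may be ignored.

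Call a segment *special* if it contains exactly $\lfloor r\Lambda\rfloor$ ones, and *quiet* if its $\Delta_k$ is at most $\Lambda^{-2}$. Let $A_k$ be the event that segment $k$ is both, and let $p(z)$ denote the probability in (13).

Under $P_0$ the number of special segments is binomial with mean $Mp(1)=e^{\eta\Lambda+o(\Lambda)}$. It exceeds half its mean with probability tending to 1. On $A$ at most $\Lambda^4$ segments are not quiet. By (12), with probability at least $1/3$ at least $Mp(1)/3$ of the events $A_k$ occur. Thus

$$\frac1M\sum_kP_0(A_k)\ge p(1)/9.$$

Averaging over $u$ turns the perturbed segment into independent trials with success probability $m\tau$. On $A_k$ the resulting measure has constant density $p(m)/p(1)$ with respect to $P_0$. So, under the perturbation, $A_k$ occurs for the chosen $k$ with probability at least $p(m)/9$.

Condition on $k$ and on $x\in A_k$. The $u_i$ remain independent. At the $\Lambda^2-O(\Lambda)$ positions with $x_i=0$, the law of $u_i$ is that of $U$ reweighted by $1-U\tau$, and so is within $O(\tau)$ of it. By Chebyshev's inequality, $u$ is good with conditional probability at least $1/2$.

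On a quiet segment each $z=\pi(x^i)/\tau$ satisfies $g[1,z]\le1/\Lambda$. The function $g[1,\cdot]$ is convex and vanishes only at 1, so $z=1+o(1)$. Hence

$$\rho_g(u_i\tau,\pi(x^i))\ge\tau g[u_i,z]=\tau\bigl(g(u_i)+o(1)\bigr).$$

Since $f'(1)=0$, we also have $\rho_f(u_i\tau,v\tau)=\tau(f[u_i,v]+o(1))$. Outside segment $k$ the rival makes no error. So on $A_k$, for good $u$,

$$Y_{\mu_k}\ln2\ge\Lambda(\mathbf EG(U)-\eta)-o(\Lambda).$$

This happens with total probability at least $p(m)/36$. Therefore $c$ times the natural logarithm of the left side of (10) is at least

$$\Lambda\bigl(\mathbf EG(U)-\eta-cK(r,m)\bigr)-o(\Lambda).$$

The corresponding quantity on the right is $b\Lambda(K(r,1)+\eta)+O(1)$. By (8) and (14), inequality (10) holds for large $\Lambda$. ∎

In the second block $P$ perturbs many segments, and the string decides which of them supplies the rival. The unlikely observation then costs complexity $H(\mu\mid P)$ in place of deficiency. The unused segments do almost no harm, because the Hellinger and $\chi^2$ errors nearly coincide when the true probability is 0.

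**Lemma 4.** *If $(g,f)=(f_H,f_\chi)$ and $2b+h<3$, there is a block for $(1,b,c,h)$.*

*Proof. The construction.* Put

$$\kappa_1=K(\tfrac12,1)=\tfrac12-\tfrac12\ln2,\qquad\kappa_2=K(\tfrac12,\tfrac14)=\tfrac12\ln2-\tfrac14.$$

Then $\kappa_1+\kappa_2=1/4$ and $0<\kappa_1<2\kappa_2$. Fix a positive integer $s$ such that

$$3s\kappa_2+1>b(2s\kappa_2+2)+hs\kappa_2.\tag{15}$$

Set

$$\alpha_0=\lceil(2s\kappa_2+2)\Lambda\log e\rceil,\qquad\tau=1/M,\qquad\lambda=s(2\kappa_2-\kappa_1)+1.$$

A segment consists of $s$ *parts* of length $\Lambda M$ followed by a *tail* of length $\lfloor\lambda\Lambda M\rfloor$. The system $\mu_k$ forecasts $\tau/2$ on the parts of segment $k$ and 0 on its tail.

A part is *special* if it contains exactly $\Lambda/2$ ones, and a segment is special if all its parts are. Let $\omega_1$ and $\omega_2$ be the probabilities that a part is special at rates $\tau$ and $\tau/4$. By (13), $\omega_j=e^{-\kappa_j\Lambda+o(\Lambda)}$.

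To perturb $P_0$, declare each segment *active*, independently, with probability $\theta=1/(M\omega_2^s)$. This number is exponentially small in $\Lambda$. For the positions in the parts of an active segment draw independent $u_i\in\{0,1\}$ with mean $1/4$. In such a segment the conditional probability of 1 is

- $u_i\tau$ in a part, if all earlier parts of the segment were special;
- 0 in the tail, if the segment is special;
- $\tau$ in all other cases.

The active segments are exactly those on which some string has probability 0, so $P$ determines them. Put $\beta_0=\lceil\log(\Lambda\omega_2^{-s})\rceil$. The list consists of $\mu_0$ followed by the $\mu_k$ with $k$ active, cut off after $2^{\beta_0}$ entries. From now on $\mathbf P$ and $\mathbf E$ refer to the perturbation, and $\mathbf E_0$ to $P_0$.

*The perturbation cannot be detected.* Let $\ell$ be the density with respect to $P_0$ of the bits of one active segment, averaged over $u$. A perturbed part contributes the factor $\omega_2/\omega_1$ if it is special. In any case it contributes at most $((1-\tau/4)/(1-\tau))^{\Lambda M}\le e^\Lambda$.

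Now $\mathbf E_0\ell^2$ is the mean of $\ell$ for an active segment. Splitting according to the number of initial special parts, we obtain

$$\mathbf E_0\ell^2\le\sum_{j<s}(\omega_2^2/\omega_1)^je^\Lambda+(\omega_2^2/\omega_1)^s(1-\tau)^{-\lambda\Lambda M}\le e^{\Lambda+o(\Lambda)}.$$

Since $M\theta^2=e^{-2\Lambda+o(\Lambda)}$,

$$\zeta:=M\theta^2\,\mathbf E_0\ell^2\le e^{-\Lambda+o(\Lambda)}.$$

The law of $x$ has density $\prod_k(1-\theta+\theta\ell_k)$ with respect to $P_0$, where $\ell_k$ is the value of $\ell$ on segment $k$. The $P_0$-variance of this density is at most $e^\zeta-1\to0$. Hence (12) gives $\mathbf P(A)\ge1/2-o(1)$.

*The forecaster gains almost nothing on $\mu_0$.* Where the true probability is $\tau$, the system $\mu_0$ makes no error. Where it is 0, the $\chi^2$ error of $\mu_0$ is $\tau/(1-\tau)\le\tau+2\tau^2$. At such a position the Hellinger error of a forecast $\nu$ is at least

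$$\nu\ge\tau-2\sqrt\tau\,|\sqrt\nu-\sqrt\tau|\ge\tau-2\sqrt{\tau\rho_g(\tau,\nu)}.$$

A segment has at most $\Lambda'/\tau$ positions, where $\Lambda'=(s+\lambda)\Lambda$. By the Cauchy–Schwarz inequality,

$$Y_{\mu_0}\ln2\ge-Z,\qquad Z=\sum_{k\text{ active}}\bigl(2\sqrt{\Lambda'\Delta_k}+2\Lambda'\tau\bigr).$$

Given $x$, segment $k$ is active with probability $\theta_k=\theta\ell_k/(1-\theta+\theta\ell_k)$, and

$$\sum_k\mathbf E\theta_k^2=M\,\mathbf E_0\frac{\theta^2\ell^2}{1-\theta+\theta\ell}\le2\zeta.$$

Both $A$ and $\Delta_k$ depend only on $x$, and on $A$ we have $\sum_k\theta_k\sqrt{\Delta_k}\le\Lambda(\sum_k\theta_k^2)^{1/2}$. Therefore

$$\mathbf E(Z\mathbf 1_A)\le2\Lambda\sqrt{2\Lambda'\zeta}+2\Lambda'\theta\to0.$$

It follows that $Y_{\mu_0}\ge-1$ with probability at least $1/2-o(1)$.

*One rival gains much on $\mu_0$.* A segment is both active and special with probability $1/M$. So such a segment exists with probability at least $1-1/e>0.63$.

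By Markov's inequality, the list is cut off with probability at most $1/\Lambda$. By Chebyshev's inequality, the fraction of zeros among the $u_i$ of a given active segment is below $3/4-1/\Lambda$ with probability at most $\Lambda/M$. The probability that this happens in some active segment is at most $\theta\Lambda\to0$.

Hence, with probability at least $0.1$, we have $Y_{\mu_0}\ge-1$ and the list contains a $\mu_k$ whose segment is active, special, and has at least that fraction of zeros.

On the parts of this segment $\mu_k$ has error $\tau/2+O(\tau^2)$ at every position, while $\mu_0$ has error at least $\tau$ wherever $u_i=0$. On the tail $\mu_k$ has no error, while $\mu_0$ has at least $\tau$ at every position. Elsewhere they coincide. Thus

$$Y_{\mu_k}\ln2\ge\Lambda(s/4+\lambda)-o(\Lambda)=\Lambda(3s\kappa_2+1)-o(\Lambda).$$

Finally, $\alpha_0\ln2=(2s\kappa_2+2)\Lambda+O(1)$ and $\beta_0\ln2=s\kappa_2\Lambda+o(\Lambda)$. So (15) implies (10) for large $\Lambda$. ∎

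## 5. Proofs of Theorems 1, 2, 3

*Proof of Theorem 1.* Assume $\bar q_\mu<\infty$. Then $\mu'(x)>0$, and $\pi'(x)>0$ by (2). We use the two measures from the proof of Vovk's Lemma 4:

$$R_1(j\mid y)\propto P(j\mid y)^2/\mu(y)_j,\qquad R_2(j\mid y)\propto\sqrt{P(j\mid y)\,\pi(y)_j},$$

with $0/0=0$. The normalizing sums are $1+\rho_{f_\chi}(P(1\mid y),\mu(y))$ and $1-\frac12\rho_{f_H}(P(1\mid y),\pi(y))$. Where a sum is infinite or zero, use $P(\cdot\mid y)$ instead. The oracle lets us recognize these cases, and they do not occur along $x$.

From $1+t\le e^t$ we get

$$\log\frac{P(x)}{\mu'(x)}\le\bar q_\mu+\log\frac{R_1(x)}{P(x)},\qquad\underline q_\pi\le\log\frac{P(x)}{\pi'(x)}+2\log\frac{R_2(x)}{P(x)}.$$

Apart from $P$, computing $R_1$ requires only $\mu$, and computing $R_2$ requires only $\Gamma$. Apply Lemma 1 to each and use (2). ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, it suffices to show that (7) excludes each of the three cases.

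With $U=v=m$, condition (7) reads $(\sqrt m-1)^2\le D(m)$. Letting $m\to0$ and $m\to\infty$ gives $b\ge1$ and $c\ge1$.

Next let $0<t<1$ and $v=t^3$, and let $U$ equal $t^2$ with probability $t^2$ and 0 otherwise. Then $\mathbf EU=t^4$, $\mathbf Ef_H(U)=1-2t^3+t^4$, and $\mathbf Ef_\chi[U,v]=2t^3-2t^4$. So (7) becomes

$$1-4t^3+3t^4+2(1-a)t^3(1-t)\le D(t^4).\tag{16}$$

As $m\to1$,

$$D(m)\sim\frac{bc}{2(b+c)}(1-m)^2.\tag{17}$$

Also $1-4t^3+3t^4\sim6(1-t)^2$ as $t\to1$. Hence (16) forces $a\ge1$. For $a=1$ it forces $6\le8bc/(b+c)$, that is, $1/b+1/c\le4/3$.

Finally, let $b=1$ and $t\to0$. The left side of (16) is $1-O(t^3)$, and the right side is $1-(1+c)t^{4c/(1+c)}+ct^4$. Thus $4c/(1+c)\ge3$, that is, $c\ge3$. ∎

*Proof of Theorem 3.* Combine Lemmas 2 and 4. ∎

## 6. Proofs of Theorems 4, 5

We shall split the excess error at each step between a fair bet against the forecaster and a fair bet against $P$. The forecaster can prevent the first bet from winning much, and the second is unlikely to win much.

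For $v>0$ let $\mathcal A(v)$ be the set of pairs $(\varphi,\psi)$ of positive numbers such that $\varphi^b\psi^c\ge1$ and

$$g(u)-af[u,v]\le b(1-\varphi)+cu(1-\psi)\quad\text{for all }u\ge0.\tag{18}$$

Let $p\in[0,1]$ be the true probability, and let $\nu,\pi\in(0,1)$ be the forecasts of the rival and of the forecaster. Given $(\varphi_j,\psi_j)\in\mathcal A(\nu_j/\pi_j)$ for $j=0,1$, put

$$\Phi(j)=\frac{\varphi_j}{\pi_0\varphi_0+\pi_1\varphi_1},\qquad\Psi(j)=\frac{\psi_j}{p_0\psi_0+p_1\psi_1}.$$

Multiply (18) at $u=p_j/\pi_j$ by $\pi_j$ and sum over $j$. Using $1-t\le-\ln t$ and $\varphi_j^b\psi_j^c\ge1$, we obtain

$$\rho_g(p,\pi)-a\rho_f(p,\nu)\le b\ln\Phi(j)+c\ln\Psi(j),\qquad j=0,1.\tag{19}$$

**Lemma 5.** *If (7) holds, each $\mathcal A(v)$ is nonempty and convex, and the graph of $\mathcal A$ over any compact interval in $(0,\infty)$ is compact.*

*Proof.* Let $G(u)$ be the left side of (18). For $m>0$ let $\hat G(m)$ be the supremum of $\mathbf EG(U)$ over the $U$ in (7) with mean $m$. Then $\hat G$ is concave, $D$ is convex, and $G\le\hat G\le D$. By the separation theorem, an affine function lies between $\hat G$ and $D$.

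Write this function as $b(1-\varphi)+cm(1-\psi)$. Then (18) holds, at $u=0$ by continuity, and

$$b\varphi+cm\psi\ge(b+c)m^{c/(b+c)}\quad\text{for all }m>0.$$

Small and large $m$ show that $\varphi>0$ and $\psi>0$. The choice $m=\varphi/\psi$ gives $\varphi^b\psi^c\ge1$.

The defining constraints are convex. Substituting $u=0$ and $u=v$ in (18) gives $\varphi\le1+avf(0)/b$ and $\psi\le1+b/(cv)$. The product constraint then bounds both away from 0, and the graph is closed by continuity. ∎

**Lemma 6.** *Let $0<\varepsilon<1/2$. For $v\in[\varepsilon,1/\varepsilon]$ let $\mathcal A'(v)\subseteq\mathcal A(v)$ be nonempty convex sets with compact graph. Suppose finitely many rivals have forecasts $\nu_k\in[\varepsilon,1-\varepsilon]$ and positive weights $w_k$ with sum $W$. Then one can choose $\pi\in[\varepsilon,1-\varepsilon]$ and pairs in $\mathcal A'(\nu_{k,j}/\pi_j)$ so that the resulting $\Phi_k$ satisfy*

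$$W_j:=\sum_kw_k\Phi_k(j)\le W/(1-\varepsilon),\qquad j=0,1.$$

*Proof.* The set of all choices is compact and projects onto $[\varepsilon,1-\varepsilon]$ with convex fibres, so it is connected. On it $\pi_0W_0+\pi_1W_1=W$.

If $W_0=W_1$ somewhere, take that choice. Otherwise $W_1-W_0$ has constant sign. If it is negative, take $\pi=\varepsilon$; then $W_1<W_0\le W/(1-\varepsilon)$. If it is positive, take $\pi=1-\varepsilon$. ∎

*Proof of Theorem 4. Sufficiency.* Put $\varepsilon=1/(4n)$ and replace every rival's forecast $\nu$ by $\varepsilon+(1-2\varepsilon)\nu$. By convexity this adds at most $2\varepsilon\max_p\rho_f(p,1/2)$ to its error at each step, and so at most a constant in total.

Give each rival weight $1/N$. At each step use Lemma 6 with $\mathcal A'=\mathcal A$, and multiply $w_k$ by $\Phi_k(x_i)$. The total weight never exceeds $(1-\varepsilon)^{-n}\le2$. So for each rival the product of the factors $\Phi(x_i)$ is at most $2N$.

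For a given rival $\mu$, the numbers $p_j\Psi(j)$ are the conditional probabilities of an $n$-measure $R$. Summing (19) gives

$$q^g_\pi\le aq^f_\mu+b\log N+c\log(R(x)/P(x))+C.\tag{20}$$

Markov's inequality yields (6). Since $\rho_g$ is uniformly continuous on $[0,1]\times[\varepsilon,1-\varepsilon]$, the announced forecasts can be made rational at a further cost of at most 1.

*Necessity.* If (7) fails, refutability follows from Lemmas 2 and 3. By continuity, (7) also fails with $c$ replaced by some $c'>c$. Repeat the block for $c'$ a total of $T$ times, so that $N=2^{T\alpha_0}$. The rival is determined by $P$, and (11) gives

$$\mathbf E2^{Y_\mu/c'}\ge2^{(b\log N+T)/c'}$$

for every $\pi$. On the other hand, integrating (6) would give

$$\mathbf E2^{Y_\mu/c'}\le\frac{c'}{c'-c}\,2^{(b\log N+C)/c'}.$$

These are incompatible for large $T$. ∎

*Proof of Theorem 5. Explicit bets.* Here $a=1$ and $g=f_H$. Put

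$$\varphi=1+(S_1-1)/b,\qquad\psi=1+(S_2-1)/c,$$

where $S_1=\sqrt v$ and $S_2=1/\sqrt v$ for $v\ge1$. For $v<1$ put $S_1=v$, with $S_2=3v^{-1/3}-2$ in case (i) and $S_2=1-\ln v$ in case (ii). The functions $\varphi,\psi$ are positive and continuous. We check that $(\varphi,\psi)\in\mathcal A(v)$.

Inequality (18) says that $S_1+uS_2-2\sqrt u\le f[u,v]$. For $v\ge1$ its left side is $f_H[u,v]/\sqrt v\le f[u,v]$. For $v<1$, in case (i), it reduces to $3uv^{-1/3}\le u^2/v+2\sqrt u$, the inequality of arithmetic and geometric means. In case (ii) it reduces to $f_H(u)\le f_K(u)$.

For $v\ge1$, Bernoulli's inequality gives $\varphi^b\psi^c\ge S_1S_2=1$. For $v<1$ it suffices to show that $b\ln\varphi+c\ln\psi$, which vanishes at $v=1$, is nonincreasing. Its derivative is $1/\varphi-1/(v^{4/3}\psi)$ in case (i) and $1/\varphi-1/(v\psi)$ in case (ii). In case (i), $3/c\le4-3/b$ implies

$$v^{4/3}\psi-\varphi\le(1-1/b)(4v-3v^{4/3}-1)\le0.$$

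In case (ii),

$$v\psi\le v+(1-v)/c\le v+(1-v)(1-1/b)=\varphi.$$

So Lemma 6 applies with $\mathcal A'(v)=\{(\varphi,\psi)\}$.

*The algorithm.* Let $\Gamma_0=\lfloor\Gamma^\delta\rfloor$ for a small rational $\delta>0$. If $n>\Gamma_0$, forecast $1/2$. Otherwise take as rivals all programs whose length $l$ satisfies $2^l\le\Gamma_0$. Run each for $\Gamma_0$ steps per forecast, substituting $1/2$ when no valid forecast appears. Smooth the forecasts with $\varepsilon=1/(4n)$ as before. Use initial weights $2^{-l}(l+1)^{-2}$, whose sum is less than 2.

On $[\varepsilon,1/\varepsilon]$ the function $\varphi$ is 1-Lipschitz and takes values in $[\varepsilon,1/\varepsilon]$. Hence each $\Phi_k(j)$, as a function of $\pi\in[\varepsilon,1-\varepsilon]$, has a Lipschitz constant polynomial in $n$. By Lemma 6, a uniform grid with polynomially many points contains a $\pi$ for which $W_0,W_1\le(1+3\varepsilon)W$.

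At each grid point compute multiples $\tilde\Phi_k(j)$ of $\varepsilon/2$ lying in $[\Phi_k(j),\Phi_k(j)+\varepsilon]$. Announce the first point at which

$$\sum_kw_k\tilde\Phi_k(j)\le(1+4\varepsilon)W,\qquad j=0,1,$$

and then multiply $w_k$ by $\tilde\Phi_k(x_i)$. The weights are rationals of polynomial length. The running time is thus polynomial in $\Gamma_0$, and is at most $\Gamma$ for suitable $\delta$ and all $\Gamma\ge C$.

For suitable $F$, the condition $F(n2^\alpha\gamma)\le\Gamma$ implies $n,2^\alpha,\gamma\le\Gamma_0$. Every $(\alpha,\gamma)$-simple $\mu$ is then a rival. The total weight stays below $2(1+1/n)^n<6$, so (20) holds with $\log N$ replaced by $\alpha+2\log\alpha$. The measure $R$ is computable from $P$, $\mu$, and $\Gamma$, and Lemma 1 gives (9).

*Optimality.* Case (i) is Theorem 2(iii). In case (ii), take $U\in\{0,1\}$ with mean $m$, and take $v=m$. Then (7) reads $1-m+m\ln m\le D(m)$. Letting $m\to1$ and using (17) gives $bc/(b+c)\ge1$. If this fails, Theorem 4 gives refutability. ∎
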